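\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Tight Storage Bounds for Approximate Inverse\\ Preconditioners of GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits an approximate inverse must occupy to precondition a nonsymmetric linear system. Suppose that each real $n\times n$ matrix $A$ of condition number at most $\kappa\geq 2$ is assigned a fixed real matrix $X$, stored in any format, such that GMRES applied to $AX$ halves every residual in $T$ iterations of exact arithmetic. For $(\kappa\log n)^{C}\leq T\leq n/\log^5 n$, where $C$ is an absolute constant, we prove that the least possible number of bits is
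\[\Theta\left(n^2\,\frac{\log^2\kappa}{\log^3 T}\right).\]
Thus, already at condition number two, no format with $o(n^2/\log^3 n)$ bits guarantees that the residual is halved in $n/\log^5 n$ iterations, while $O(n^2/\log^3n)$ bits suffice for $n^{0.01}$ iterations. The upper bound is an existence result, and does not give an efficient construction. We also show that orthogonal matrices, the classical hard examples for GMRES, need polynomially fewer bits. Both bounds come from a formula for the invariant flags of a random matrix, which reduces the problem to the energy needed to open a channel through an annulus of eigenvalues.
\end{abstract}
{\footnotesize {\bf MSC classes:} 65F08, 65F10, 15A09, 15B52, 31A15, 68Q17}

\section{Introduction}

An approximate inverse of $A$ is a matrix $X$ with which an iterative method for $Ax=b$ converges quickly. A common way to find one is to reduce $\norm{AX-I}$ over a family of matrices that are cheap to store~\cite{GH,CS}, and then to run GMRES~\cite{SS} on $AX$. Gower and Richt\'arik~\cite{GR} name this as the main application of their randomized methods for the pseudoinverse. They are motivated by matrices for which the classical methods run out of memory, and they build $X$ from low dimensional sketches. In their combined method, a rough $X$ is handed to the Newton-Schulz iteration, which raises $I-AX$ to a high power.

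All of these methods rest on the hope that a small amount of information about $A$, followed by a polynomial in $AX$, can stand in for the inverse. In this paper we determine how much information is needed. We allow any storage format and any amount of time for finding $X$.

Earlier negative results either allow no preconditioner or fix its form. Without a preconditioner, GMRES can stagnate on an orthogonal matrix~\cite{NRT}. Derezi\'nski, Epperly and Meyer~\cite{DEM} recently proved that every algorithm which accesses $A$ only through products $v\mapsto Av$ needs $\lceil n/2\rceil$ of them to halve the residual, again for orthogonal $A$. Their bound covers more algorithms than ours, but it allows no prior information about $A$. The same is true of the lower bounds in~\cite{BHSW,Shamir}. Bounds that do involve a preconditioner treat particular families, such as circulant-like matrices~\cite{ST} or updates of low rank~\cite{Farrell}. Work on low precision preconditioners~\cite{Survey,LMS} reduces the number of bits in practice. We know of no earlier bound for preconditioned GMRES that is independent of the format.

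\subsection{The storage problem}

Let $\cP_T$ be the set of real polynomials $p$ of degree at most $T$ with $p(0)=1$. After $T$ iterations on $AXy=b$, started from zero, the residual of GMRES is the shortest of the vectors $p(AX)b$ with $p\in\cP_T$. The worst case reduction is therefore $r_T(AX)$, where
\[ r_T(M)\eqdef \max_{\norm{b}=1}\ \min_{p\in\cP_T}\norm{p(M)b}. \]
Every method with residual in this form does no better. This includes restarted GMRES, and $k$ Newton-Schulz steps from $X$ when $2^k\leq T$.

A storage format with $S$ bits can describe at most $2^S$ matrices. This leads to the following definition.

\begin{definition}
A \emph{code} is a finite set $\cX$ of real $n\times n$ matrices. Let $\cB(n,\kappa,T)$ be the least value of $\log_2|\cX|$ over the codes with the following property: for every real $n\times n$ matrix $A$ of condition number at most $\kappa$, there is $X\in\cX$ with $r_T(AX)\leq 1/2$.
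\end{definition}

The members of $\cX$ may be dense, nonsymmetric and arbitrarily ill conditioned. Sparse matrices, incomplete factorizations, hierarchical matrices and matrices rebuilt from stored sketches all form codes once their entries are held in finite precision.

\begin{theorem}\label{theo:main}
There are absolute constants $c,C>0$ such that the following holds for $n\geq C$, $\kappa\geq2$ and integers $T\leq n/\log^5n$.
\begin{enumerate}
\item If $T\geq\kappa\log n$, then $\cB(n,\kappa,T)\geq c\,n^2\log^2\kappa/\log^3T$.
\item If $T\geq(\kappa\log n)^C$, then $\cB(n,\kappa,T)\leq C\,n^2\log^2\kappa/\log^3T$.
\end{enumerate}
\end{theorem}

We prove the two parts in Sections~\ref{sec:lower} and~\ref{sec:upper}. For fixed $\kappa\geq2$, the theorem places a threshold at $n^2/\log^3n$ bits. Below a small multiple of it, the worst case iteration count is $n^{1-o(1)}$, nearly the same as with no preconditioner. Above a large multiple of it, the count is at most $n^{0.01}$. The hypothesis $\kappa\geq2$ cannot be replaced by $\kappa\geq1$: in Section~\ref{sec:orth} we show that $O(n^2T^{-c}+n\log n)$ bits suffice for orthogonal matrices.

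The theorem concerns one stored matrix $X$. It does not cover preconditioners that change between iterations or that call $A$ themselves. Nor does it cover methods that multiply by $A^\top$, which halve the residual in $O(\kappa)$ iterations. The methods for nonsymmetric matrices in~\cite{GR} start from a multiple of $A^\top$. One reading of Theorem~\ref{theo:main} is that this starting matrix has no short substitute.

The exponents have a simple explanation. For suitable random $A$ and any fixed $X$, the eigenvalues of $AX$ surround the origin, as in the single ring theorem~\cite{GKZ}, and fill an annulus of logarithmic width at least of order $\log\kappa$. A polynomial with $p(0)=1$ can be small on them if there is an empty channel from the origin to infinity. A channel of angular width $h$ requires degree $\exp(\Theta(\log\kappa/h))$, and it occurs with probability $\exp(-\Theta(n^2h^3/\log\kappa))$. The work in the lower bound is to show that no other arrangement of eigenvalues is cheaper, whatever $X$ is. The work in the upper bound is to control the departure from normality.

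\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\log$ for the natural logarithm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $n$ is always larger than an absolute constant. A \emph{Haar} matrix is uniformly distributed on the orthogonal group. We identify a nonzero complex number $z=e^{s+\mathrm{i}\theta}$ with the point $\zeta=(s,\theta)$ of the flat cylinder $\R\times(\R/2\pi\mathbb{Z})$, and $|\zeta|$ is the distance from $\zeta$ to $(0,0)$. For a function $f$ on the cylinder, $\bar f(s)$ is its mean over $\theta$.

\section{A Random Matrix and Its Eigenvalues}\label{sec:tools}

One random matrix serves as the hard instance in Section~\ref{sec:lower} and as the preconditioner in Section~\ref{sec:upper}. Here we define it and state three lemmas, which are proved in the Appendix.

\subsection{The distribution}

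Let $2\leq\kappa\leq n$ and $\ell\eqdef\lfloor\log_2\kappa\rfloor$. Take independent standard Gaussian matrices $H_j\in\R^{16n\times n}$ and Haar matrices $O_j$, and put
\begin{equation}\label{eq:G}
G\eqdef G_\ell\cdots G_1,\qquad G_j\eqdef\frac{3}{8\sqrt n}\,O_j(H_j^\top H_j)^{1/2}.
\end{equation}
The singular values of $H_j$ lie in $[3\sqrt n-x,\,5\sqrt n+x]$ with probability at least $1-2e^{-x^2/2}$, see~\cite[Theorem II.13]{DS}. Taking $x=\sqrt n/3$ puts those of $G_j$ in $[1,2]$. Hence
\begin{equation}\label{eq:cond}
\Prob{\text{all singular values of $G$ lie in }[1,\kappa]}\geq 0.9 .
\end{equation}
The matrix $G$ has a density, so $GB$ almost surely has distinct eigenvalues for each fixed invertible $B$. Also, $OG$ has the same distribution as $G$ when $O$ is an independent Haar matrix.

Given an invertible matrix, its \emph{log-pivots} are the numbers $\log R_{ii}$, where $R$ is the upper triangular factor with positive diagonal in its QR factorization. The next lemma says that the log-pivots of $GBU$ decrease at a rate of at least $c\ell/n$ per index, whatever $B$ is. It combines the symmetry of spherical functions~\cite{Helgason} with the Gaussian computation used for Lyapunov exponents in~\cite{Newman}.

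\begin{lemma}\label{lem:pivots}
Let $B$ be fixed and invertible, let $U$ be a Haar matrix independent of $G$, and let $t_1,\ldots,t_n$ be the log-pivots of $GBU$. For every permutation $\pi$ of $\{1,\ldots,n\}$,
\[ \E{\exp\Big(\frac12\sum_i(i-\pi(i))\,t_i\Big)}\leq\exp\Big(-\frac{\ell}{256n}\sum_i(i-\pi(i))^2\Big). \]
\end{lemma}

\subsection{Invariant flags}

A \emph{type} is a sequence $d=(d_1,d_2,\ldots)$ of ones and twos with sum $n$. A flag of type $d$ is a chain of subspaces of $\R^n$ of dimensions $d_1,\ d_1+d_2,\ldots$. If $M$ leaves a flag $F$ invariant, then in an orthonormal basis adapted to $F$ it becomes a block upper triangular matrix $M_F$, with diagonal blocks of sizes $d_j$. For such a matrix, with invertible diagonal blocks $Z_j$, define the weight
\begin{equation}\label{eq:W}
W\eqdef\prod_{j<l}\ \prod_{z\in\mathrm{spec}(Z_j)}\ \prod_{z'\in\mathrm{spec}(Z_l)}|1-z'/z| .
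\end{equation}
The following formula is of the kind used by Dedieu and Shub~\cite{DedieuShub}, and in the real case by Armentano, Chinta, Sahi and Shub~\cite{ACSS}, to compare eigenvalues with Lyapunov exponents.

\begin{lemma}\label{lem:flags}
Fix a type $d$ and an invertible matrix $B$. Let $\Psi\geq0$ be a measurable function of block upper triangular matrices that is invariant under conjugation by block diagonal orthogonal matrices. Let $O$ and $U$ be Haar matrices, and let $R$ be the triangular QR factor of $BU$. Let $V$ be block diagonal, with Haar blocks $V_j$ of sizes $d_j$ that are independent of each other and of $U$. Then
\[ \E{\sum_{F}\Psi\big((OB)_F\big)}=\E{\Psi(VR)\,W(VR)}, \]
where the sum is over the flags of type $d$ that are invariant under $OB$.
\end{lemma}

\subsection{Energy}

Define the kernel
\begin{equation}\label{eq:g}
g(s,\theta)\eqdef-\log\big|1-e^{-|s|+\mathrm{i}\theta}\big|=\sum_{m\geq1}\frac{e^{-m|s|}}{m}\cos m\theta .
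\end{equation}
By a \emph{spectrum} we mean $n$ distinct nonzero complex numbers, closed under conjugation. Its \emph{energy} is
\[ \cE\eqdef{\sum}^{*}g(\zeta_a-\zeta_b), \]
where the starred sum is over ordered pairs of distinct points that are not conjugate to each other. We have $|1-z'/z|\geq e^{-g(\zeta-\zeta')}$, with equality when $|z'|\leq|z|$. So if the eigenvalues are distinct and each $2\times2$ block has nonreal eigenvalues, then
\begin{equation}\label{eq:WE}
W\geq e^{-\cE/2},\qquad\text{with equality if the moduli are nonincreasing along the diagonal.}
\end{equation}

As is usual for Coulomb gases~\cite{CHM}, we bound the energy by smoothing the points. Let $g_\eta$ be $g$ convolved twice with the uniform probability measure on the circle of radius $\eta$ about $(0,0)$.

\begin{lemma}\label{lem:energy}
Let $0<\eta\leq1/n$. Given a spectrum, let $\mu$ be the sum of the uniform probability measures on the circles of radius $\eta$ about its points, and put $\cE_\eta\eqdef\sum_{a,b}g_\eta(\zeta_a-\zeta_b)$.
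\begin{enumerate}
\item We have $g_\eta\leq g+\eta$ and $g_\eta\leq\log(1/\eta)+C$.
\item We have $\cE_\eta\geq0$, and every compactly supported Lipschitz function $f$ on the cylinder satisfies
\[ \Big(\int(f-\bar f)\,d\mu\Big)^2\leq\frac{\cE_\eta}{2\pi}\iint|\nabla f|^2\,ds\,d\theta. \]
\item We have $\cE\geq\cE_\eta+\sum^*(g-g_\eta+\eta)(\zeta_a-\zeta_b)-Cn\log(1/\eta)$. In particular, $\cE\geq-Cn\log n$.
\end{enumerate}
\end{lemma}

\section{A Lower Bound for Every Code}\label{sec:lower}

Throughout this section $\kappa\geq2$ and $\kappa\log n\leq T\leq n/\log^5n$. We first pass from GMRES to a polynomial that is small on the eigenvalues. We then show that such a polynomial forces a large energy, and that a large energy is unlikely.

\subsection{From residuals to eigenvalues}

Eigenvalues alone do not determine the convergence of GMRES~\cite{GPS}, but they do give a necessary condition.

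\begin{lemma}\label{lem:gmres}
Let $D\eqdef T\lceil\log_2(4n^2)\rceil$. If $r_T(M)\leq1/2$, then some $p\in\cP_D$ satisfies $|p|\leq1/4$ at every eigenvalue of $M$.
\end{lemma}
\begin{proof}
For each eigenvalue $z_a$ choose a unit left eigenvector $v_a\in\mathbb{C}^n$. Its real or imaginary part has norm at least $1/\sqrt2$. So a uniformly random real unit vector $b$ has $|v_a^*b|<n^{-2}$ with probability at most $Cn^{-3/2}$. Hence some $b$ has $|v_a^*b|\geq n^{-2}$ for all $a$. Halving the residual of this $b$ repeatedly gives $p\in\cP_D$ with $\norm{p(M)b}\leq1/(4n^2)$. It remains to note that $|p(z_a)|\,|v_a^*b|=|v_a^*p(M)b|\leq\norm{p(M)b}$.
\end{proof}

\subsection{The energy of a spectrum with a small polynomial}

We say that a spectrum is \emph{$(J,k,w)$--spread} if there are intervals $[\alpha_q,\beta_q]$, $q=1,\ldots,J$, with $\alpha_{q+1}\geq\beta_q+8w$, each of which contains the log-moduli of at least $k$ of its points.

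The next theorem is the main step. A polynomial of degree $D$ can double its rate of growth only about $\log_2D$ times. In each interval where it does not, the points must be far from uniformly distributed in angle. We measure growth by $L^2$ means on circles, following Carleman~\cite{Carleman}. A related scale by scale growth of the degree, on the real line, appears in~\cite{MMS}.

\begin{theorem}\label{theo:energy}
Let $D\geq1$, $J\geq2\log_2(3D)$ and $1/n\leq w\leq1$. If a spectrum is $(J,k,w)$--spread and some $p\in\cP_D$ satisfies $|p|\leq1/4$ on it, then
\[ \cE\geq c\,Jk^2w^2-Cn(D+\log n). \]
\end{theorem}
\begin{proof}
Let $r\eqdef c_0e^{-D}/n$, where $c_0$ is a small absolute constant. Call a point of the spectrum \emph{close} if it lies within distance $r$ of a root of $p$ on the cylinder. Let $\nu$ be the number of close points.

\emph{Case 1: $\nu\geq Jkw/100$.} Assign each close point to a root within distance $r$. By Cauchy--Schwarz, at least $\nu^2/D-2n$ pairs in the starred sum are assigned to a common root, and so are within distance $2r$. Take $\eta=1/n$. Since $g(\zeta)\geq\log(1/|\zeta|)$, item~1 of Lemma~\ref{lem:energy} gives $g-g_\eta\geq D$ on these pairs if $c_0$ is small enough. All other terms of the sum in item~3 are nonnegative. Hence $\cE\geq\nu^2-2nD-Cn\log n$, which proves the claim.

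\emph{Case 2: $\nu<Jkw/100$.} Within distance $r/2$ of a point that is not close, the gradient of $\log|p|$ on the cylinder is at most $CD/r$. Take $\eta=cr/D$. Then $|p|\leq1/2$ on the circle of radius $\eta$ about each such point, and $\log(1/\eta)\leq C(D+\log n)$. By item~3 of Lemma~\ref{lem:energy} it suffices to prove that $\cE_\eta\geq cJk^2w^2$. We do so by constructing a test function for item~2.

Let
\[ u\eqdef\max\{0,\log|2p|\},\qquad \Lambda(s)\eqdef\Big(\frac1{2\pi}\int_0^{2\pi}u(s,\theta)^2\,d\theta\Big)^{1/2}. \]
The function $u$ is nonnegative, locally Lipschitz and subharmonic in the $z$ plane. It vanishes on the circles about the points that are not close. The continuous radial function $\Lambda(\log|z|)$ is the supremum of the subharmonic functions $\frac1{2\pi}\int u(ze^{\mathrm{i}\theta})\psi(\theta)\,d\theta$ over $\psi\geq0$ of mean square one. So it is subharmonic, and $\Lambda$ is convex and nondecreasing. Moreover $\Lambda(-\infty)=\log2$, and $\Lambda(s)\leq Ds+O(1)$ as $s\to\infty$. Thus the right derivative satisfies $0\leq\Lambda'\leq D$.

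Put $\sigma(s)\eqdef\Lambda'(s)+(\log2)/w$. This function is nondecreasing, and $\sup\sigma/\inf\sigma\leq3D$. Call $q$ \emph{slow} if $\sigma(\beta_q+4w)\leq2\sigma(\alpha_q-4w)$. The intervals $[\alpha_q-4w,\beta_q+4w]$ do not overlap, so at most $\log_2(3D)$ indices are not slow. The number $J'$ of slow indices is therefore at least $J/2$.

Fix a slow $q$ and let $\gamma\eqdef\sigma(\alpha_q-4w)$. By convexity,
\begin{equation}\label{eq:slow}
\Lambda'\leq2\gamma\quad\text{and}\quad\Lambda\geq\gamma w\qquad\text{on }[\alpha_q-3w,\ \beta_q+4w].
\end{equation}
Let $I_q\eqdef[\alpha_q-2w,\beta_q+2w]$. It follows from~\eqref{eq:slow} that
\begin{equation}\label{eq:logder}
\int_{I_q}\Big(\frac{\Lambda'}{\Lambda}\Big)^2ds\leq2\gamma\int_{I_q}\frac{\Lambda'}{\Lambda^2}\,ds\leq\frac2w ,
\end{equation}
and that $\Lambda(s+w)\leq3\Lambda(s)$ for $s\in I_q$. The Poisson kernel for the ratio of radii $e^{-w}$ has mean square $\coth w\leq2/w$. So subharmonicity and Cauchy--Schwarz give $u(s,\theta)\leq\sqrt{2/w}\,\Lambda(s+w)$. Together with $\Lambda(s)^2\leq\bar u(s)\max_\theta u(s,\theta)$, this yields
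\begin{equation}\label{eq:pointwise}
\frac{u(s,\theta)}{\Lambda(s)}\leq\frac5{\sqrt w}\quad\text{and}\quad\frac{\bar u(s)}{\Lambda(s)}\geq\frac{\sqrt w}5\qquad\text{for }s\in I_q .
\end{equation}

Let $\chi(s)$ equal one on $[\alpha_q-w,\beta_q+w]$ for each slow $q$, vanish outside the corresponding intervals $I_q$, and be linear in between. Our test function is $f\eqdef u\psi$, with $\psi\eqdef\chi/\Lambda$. We have
\[ |\nabla f|^2=u^2|\nabla\psi|^2+\nabla u\cdot\nabla(u\psi^2). \]
The last term has nonpositive integral, because $u$ is subharmonic and $u\psi^2\geq0$. By~\eqref{eq:logder},
\[ \iint|\nabla f|^2\,ds\,d\theta\leq2\pi\int\Big(\chi'-\chi\frac{\Lambda'}{\Lambda}\Big)^2ds\leq\frac{16\pi J'}{w}. \]
On the other hand, $\bar f\geq0$ everywhere, and $\bar f\geq\sqrt w/5$ on at least $J'k$ of the circles, since $\eta\leq w$. The function $f$ vanishes on all but $\nu$ of the circles, and is at most $5/\sqrt w$ on those. Hence
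\[ \int(\bar f-f)\,d\mu\geq\frac{J'k\sqrt w}{5}-\frac{5\nu}{\sqrt w}\geq\frac{J'k\sqrt w}{10}. \]
Item~2 of Lemma~\ref{lem:energy} now gives $\cE_\eta\geq J'k^2w^2/800$.
\end{proof}

\subsection{The probability that a fixed preconditioner works}

\begin{theorem}\label{theo:prob}
Let $D$ be as in Lemma~\ref{lem:gmres}. For every real $n\times n$ matrix $X$, the probability that some $p\in\cP_D$ satisfies $|p|\leq1/4$ at all eigenvalues of $GX$ is at most
\[ \exp\big(-c\,n^2\log^2\kappa/\log^3T\big). \]
\end{theorem}
\begin{proof}
If $X$ is singular, then zero is an eigenvalue and the probability is zero. So assume that $X$ is invertible. Let
\[ J\eqdef\lceil2\log_2(3D)\rceil,\qquad k\eqdef\Big\lfloor\frac n{6J}\Big\rfloor-1,\qquad w\eqdef\frac{\ell k}{1024\,n}. \]
Our assumptions on $T$ give $\ell\leq J\leq C\log T$ and $1/n\leq w\leq1$. Consequently
\begin{equation}\label{eq:size}
Jk^2w^2\geq c\,\frac{n^2\log^2\kappa}{\log^3T}\geq c\,\frac{n^2}{\log^3n},\qquad\text{while}\qquad n(D+\log n)\leq C\,\frac{n^2}{\log^4n}.
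\end{equation}

For each type $d$, let $\Psi_d$ be the indicator that a block triangular matrix has the following properties: its eigenvalues are distinct, those of its $2\times2$ blocks are nonreal, their moduli are nonincreasing along the diagonal, and some $p\in\cP_D$ is at most $1/4$ in modulus on all of them. Every real matrix has a real Schur form ordered by modulus. We replace $G$ by $OG$, apply Lemma~\ref{lem:flags} conditionally on $G$ with $B=GX$, and use~\eqref{eq:WE}. This bounds the probability in the theorem by
\begin{equation}\label{eq:sumtypes}
\sum_d\E{\Psi_d(VR)\,e^{-\cE/2}},
\end{equation}
where $R$ is the triangular factor of $GXU$ and $\cE$ is the energy of the spectrum of $VR$. There are at most $2^n$ types.

Fix a type. Starting at the index $1$, mark off $6J$ consecutive runs of indices, each of length $k$ or $k+1$, without splitting a $2\times2$ block. Group them into $2J$ consecutive triples $(N_q,N_q',N_q'')$. Let $\Delta_q$ be the mean of the log-pivots $t_i$ over $N_q'$ minus their mean over $N_q''$. The absolute determinant of a diagonal block of $VR$ is the product of its pivots. So $\Delta_q$ is also the difference between the mean log-moduli of the eigenvalues in these two runs.

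Suppose that $\Psi_d(VR)=1$ and that $\Delta_q\geq8w$ for at least $J$ values of $q$. Since the moduli are ordered, the log-moduli in $N_q$ exceed those in every later triple by at least $\Delta_q$. The corresponding runs $N_q$ therefore show that the spectrum is $(J,k,w)$--spread. By Theorem~\ref{theo:energy}, this event contributes at most $\exp(-cJk^2w^2+Cn(D+\log n))$ to the expectation in~\eqref{eq:sumtypes}.

Otherwise there is a set $Q$ of $J$ triples with $\Delta_q<8w$. Fix $Q$, and let $\pi$ exchange the runs $N_q'$ and $N_q''$ for each $q\in Q$, preserving the order within each run. With $a_q\eqdef|N_q'|\,|N_q''|\geq k^2$, we have
\[ \sum_i(i-\pi(i))t_i=-\sum_{q\in Q}a_q\Delta_q,\qquad\sum_i(i-\pi(i))^2\geq2k\sum_{q\in Q}a_q . \]
Lemma~\ref{lem:pivots} and Markov's inequality give
\[ \Prob{\Delta_q<8w\text{ for all }q\in Q}\leq\exp\Big(\Big(4w-\frac{\ell k}{128n}\Big)\sum_{q\in Q}a_q\Big)\leq e^{-4Jk^2w}. \]
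There are at most $4^J$ sets $Q$, and always $\cE\geq-Cn\log n$. So this event contributes at most $\exp(-4Jk^2w+Cn\log n)$. Since $w\leq1$, the theorem follows from~\eqref{eq:size} and~\eqref{eq:sumtypes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}, part 1]
Let $\cX$ be a code that works for all matrices of condition number at most $\kappa$, and take $A=G$. By~\eqref{eq:cond}, Lemma~\ref{lem:gmres} and Theorem~\ref{theo:prob},
\[ 0.9\leq\sum_{X\in\cX}\Prob{r_T(GX)\leq1/2}\leq|\cX|\exp\big(-c\,n^2\log^2\kappa/\log^3T\big).\qedhere \]
\end{proof}

The proof uses only the eigenvalues of $AX$. Since $X_1AX_2$ and $AX_2X_1$ have the same eigenvalues, the bound also holds for left and two-sided preconditioning. It also shows that a code of much smaller size fails on all but an exponentially small fraction of the matrices~\eqref{eq:G}.

\section{A Code of Matching Size}\label{sec:upper}

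Throughout this section $\kappa\geq2$ and $(\kappa\log n)^{C_0}\leq T\leq n/\log^5n$, where the absolute constant $C_0$ is chosen after all the others. Since $r_T$ is invariant under scaling, we assume that the singular values of $A$ lie in $[1,\kappa]$.

\subsection{The method}

The code consists of independent copies of $G$. For a given $A$, we select a member $X$ for which the eigenvalues of $XA$ leave a channel along the negative real axis. Let $h\eqdef C_1\ell/\log T$, where $C_1\geq1$ is an absolute constant fixed in Lemma~\ref{lem:faber}. For $C_0$ large we have $1/\log n\leq h\leq1/2$. Define
\[ \Omega\eqdef\{z\,:\,1/2\leq|z|\leq2\kappa^2,\ |\arg z|\leq\pi-h\}. \]
We call $M$ \emph{$K$--admissible} if its eigenvalues lie in the interior of $\Omega$ and $\norm{(zI-M)^{-1}}\leq K$ for all $z\in\partial\Omega$.

\subsection{Convergence}

Admissible matrices are handled by Faber polynomials, a standard tool for nonsymmetric iterations~\cite{SV}.

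\begin{lemma}\label{lem:faber}
For a suitable $C_1$, there is $p\in\cP_T$ such that $\norm{p(M)}\leq C\kappa^2Ke^{-\sqrt T}$ for every $K$--admissible $M$.
\end{lemma}
\begin{proof}
Let $\varphi$ map the exterior of $\Omega$ conformally onto the exterior of the unit disc, with $\varphi(z)/z$ tending to a positive limit at infinity. The function $\log|\varphi|$ is positive and harmonic outside $\Omega$. By comparison with the disc of radius $2\kappa^2$, it is at least $\log2$ at $z=-4\kappa^2$.

For negative $z$, the open disc of radius $|z|\sin h$ about $z$ misses $\Omega$. Harnack's inequality therefore loses a factor of at most $3$ in passing from $z$ to $(1-h/4)z$. After $C\ell/h$ such steps we reach the disc $|z|\leq1/4$, and one more step reaches the origin. Hence $\log|\varphi(0)|\geq e^{-C\ell/h}\geq T^{-1/2}$ for a suitable $C_1$.

Let $F$ be the polynomial part of $\varphi^T$ at infinity. It has real coefficients by symmetry. By Cauchy's theorem,
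\[ F(M)=\frac1{2\pi\mathrm{i}}\oint_{\partial\Omega}\varphi(z)^T(zI-M)^{-1}dz,\qquad F(0)=\varphi(0)^T+\frac1{2\pi\mathrm{i}}\oint_{\partial\Omega}\frac{\varphi(z)^T}{z}\,dz. \]
The boundary has length at most $C\kappa^2$, and $|\varphi|=1$ on it. So $\norm{F(M)}\leq C\kappa^2K$ and $|F(0)|\geq e^{\sqrt T}-C\kappa^2\geq e^{\sqrt T}/2$. Take $p=F/F(0)$.
\end{proof}

\subsection{The probability of being admissible}

Lemma~\ref{lem:faber} tolerates a very large $K$, but not one that is exponential in $n$. Lemma~\ref{lem:flags} lets us choose the angles of the eigenvalues while keeping a typical triangular factor $R$, and this keeps $K$ small enough.

\begin{theorem}\label{theo:adm}
There is $K\geq1$, depending only on $n,\kappa,T$, with $\log K\leq(\kappa\log n)^C$, such that for every $A$ with singular values in $[1,\kappa]$,
\[ \Prob{\norm{G}\leq\kappa\text{ and $GA$ is $K$--admissible}}\geq\exp\big(-Cn^2h^3/\ell\big). \]
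\end{theorem}
\begin{proof}
Use the type $(2,\ldots,2)$, followed by a $1$ if $n$ is odd. A matrix with distinct eigenvalues has at most $n!$ invariant flags of this type. We replace $G$ by $OG$ and apply Lemma~\ref{lem:flags} conditionally on $G$ with $B=GA$. The probability in the theorem is then at least
\begin{equation}\label{eq:upstart}
\frac1{n!}\,\E{\mathbf{1}\{\norm{G}\leq\kappa,\ VR\text{ is $K$--admissible}\}\,W(VR)},
\end{equation}
where $R$ is the triangular factor of $GAU$.

\emph{Step 1: a typical triangular factor.} Let $K_0\eqdef12\kappa^2/h^2$ and $\delta\eqdef c_1(\kappa^4K_0\log n)^{-2}$, with $c_1$ small. Divide the indices into consecutive groups as follows. While the number $n'$ of remaining indices is at least $\delta^{-1}\log n$, the next $2\lceil\delta n'\rceil$ of them form a \emph{large} group. After that, each block of the type is a group by itself. The number of groups is $L\leq C\delta^{-1}\log n$.

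We claim that the following hold together with probability at least $1/2$.
\begin{enumerate}
\item[(a)] The singular values of $G$ lie in $[1,\kappa]$, and so those of $R$ lie in $[1,\kappa^2]$.
\item[(b)] The log-pivots satisfy $t_i-t_j\geq\ell(j-i)/(128n)$ whenever $j-i\geq n^{2/3}$.
\item[(c)] For each large group $I$, the part of $R_{II}$ above its $2\times2$ diagonal blocks has norm at most $1/(2K_0)$.
\end{enumerate}
Property (a) is~\eqref{eq:cond}. Lemma~\ref{lem:pivots}, for the transposition of $i$ and $j$, shows that (b) fails for a given pair with probability at most $\exp(-\ell(j-i)^2/(256n))\leq\exp(-n^{1/3}/256)$.

For (c), condition on a matrix $G$ satisfying (a) and on the columns of $U$ before the group $I$. Then $R_{II}^\top R_{II}=Y^\top SY$. Here $S$ is a fixed Schur complement of order $n'$ with $0\preceq S\preceq\kappa^4I$, and $Y$ is a uniformly random $n'\times|I|$ matrix with orthonormal columns. Let $a$ be the mean eigenvalue of $S$. For a fixed unit vector $x$, concentration on the sphere gives
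\[ \Prob{|x^\top Y^\top SYx-a|>\epsilon\kappa^4}\leq2e^{-cn'\epsilon^2}. \]
We take $\epsilon=C\sqrt\delta$ and a union bound over a $1/4$--net of $9^{|I|}$ unit vectors. Since $|I|\leq4\delta n'$ and $\delta n'\geq\log n$, with probability at least $1-n^{-2}$ we have
\[ R_{II}^\top R_{II}=aI+E,\qquad\norm{E}\leq C\kappa^4\sqrt\delta . \]
Now $R_{II}=aR_{II}^{-\top}+R_{II}^{-\top}E$, the first term is lower triangular, and $\norm{R_{II}^{-1}}\leq1$. Taking the strictly block upper triangular part of a matrix multiplies its norm by at most $\lceil\log_2n\rceil$, as one sees by repeatedly halving the index set. So the part in (c) has norm at most $C\kappa^4\sqrt\delta\log n\leq1/(2K_0)$. This proves the claim.

From now on we fix $G$ and $U$ satisfying (a), (b) and (c).

\emph{Step 2: the resolvent.} Let $Z_j=V_jR_{jj}$ be the diagonal blocks of $VR$. For a $2\times2$ block put $e^{s_j}\eqdef(\det R_{jj})^{1/2}\in[1,\kappa^2]$. Let $\mathcal{A}$ be the event that each $2\times2$ block has eigenvalues $e^{s_j\pm\mathrm{i}\theta_j}$ with $0<\theta_j\leq\pi-2h$, and that the $1\times1$ block, if there is one, is positive.

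On $\mathcal{A}$, all eigenvalues lie in $\Omega$ at distance at least $h/2$ from its boundary. A $2\times2$ matrix and its adjugate have the same norm. So for $z\in\partial\Omega$ we have $\norm{(zI-Z_j)^{-1}}\leq3\kappa^2/(h/2)^2=K_0$.

Write $VR=M_1+M_2$, where $M_1$ is the block diagonal part with respect to the groups. By (c) and a Neumann series, $\norm{(zI-M_1)^{-1}}\leq2K_0$. Also $\norm{M_2}\leq2\kappa^2$, and $((zI-M_1)^{-1}M_2)^L=0$. A second, finite Neumann series shows that $VR$ is $K$--admissible with
\[ K\eqdef(8K_0\kappa^2)^L . \]
Since $1/h\leq\log n$, we have $\log K\leq(\kappa\log n)^C$.

\emph{Step 3: the weight.} With probability $1/2$, a $2\times2$ block $V_j$ is a rotation through a uniform angle $\phi$. Then $\det Z_j=e^{2s_j}$, and the trace of $Z_j$ is $\tau_j\cos(\phi-\phi_j)$ for some $\phi_j$. Here $\tau_j\in[2e^{s_j},2\kappa^2]$ is the sum of the singular values of $R_{jj}$. The trace thus has density at least $1/(2\pi\kappa^2)$ on $(-2e^{s_j},2e^{s_j})$. It equals $2e^{s_j}\cos\theta_j$ there, so the distribution of $\theta_j$ dominates the measure $(2\pi\kappa^2)^{-1}\sin\theta\,d\theta$ on $(0,\pi)$.

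Let $\omega$ be the probability density that equals $1/\pi$ on $(0,\pi-4h)$, equals $2/\pi$ on $(\pi-4h,\pi-2h)$, and vanishes elsewhere. We change to independent angles of density $\omega$ and apply~\eqref{eq:WE} and Jensen's inequality. This gives
\begin{equation}\label{eq:jensen}
\mathbf{E}_V\big[\mathbf{1}_{\mathcal{A}}W(VR)\big]\geq\exp\Big(-\tfrac12\mathbf{E}_\omega[\cE]-Cn\log\kappa\Big).
\end{equation}
For $m\geq1$, the coefficients $\omega_m\eqdef\int_0^\pi\omega(\theta)\cos m\theta\,d\theta$ satisfy
\[ |\omega_m|=\frac1\pi\Big|\int_{\pi-4h}^{\pi-2h}\cos m\theta\,d\theta-\int_{\pi-2h}^{\pi}\cos m\theta\,d\theta\Big|\leq C\min\{mh^2,\,1/m\}. \]
By~\eqref{eq:g}, two $2\times2$ blocks $j<l$ contribute to $\frac12\mathbf{E}_\omega[\cE]$ the amount
\begin{equation}\label{eq:pair}
4\sum_{m\geq1}\frac{e^{-m|s_j-s_l|}}{m}\,\omega_m^2\leq C\min\Big\{h^2,\ \frac{h^4}{(s_j-s_l)^2}\Big\}.
\end{equation}
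A $1\times1$ block contributes at most $Cn$ in total. We use the first bound in~\eqref{eq:pair} when $l-j\leq nh/\ell$. For the other pairs we use the second bound together with (b), which applies because $nh/\ell\geq n^{2/3}$ and gives $s_j-s_l\geq\ell(l-j)/(64n)$. Summing over the pairs,
\[ \mathbf{E}_\omega[\cE]\leq Cn^2h^3/\ell+Cn . \]
Insert this in~\eqref{eq:jensen} and then in~\eqref{eq:upstart}. The terms of order $n\log n$ are absorbed, since $n^2h^3/\ell\geq n^2/\log^3n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}, part 2]
By a volume argument, the matrices with singular values in $[1,\kappa]$ have a net $\mathcal{N}$ of radius $1/(2\kappa K)$ in the spectral norm, with $|\mathcal{N}|\leq(C\kappa^2K)^{n^2}$. Let $\rho\eqdef\exp(-Cn^2h^3/\ell)$ be the bound in Theorem~\ref{theo:adm}. Draw $\lceil(1+\log|\mathcal{N}|)/\rho\rceil$ independent copies of $G$. With positive probability, each $A'\in\mathcal{N}$ has a copy $X$ such that $\norm{X}\leq\kappa$ and $XA'$ is $K$--admissible. Fix such a draw as the code $\cX$. Then
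\[ \log_2|\cX|\leq Cn^2h^3/\ell+C\log n\leq C\,n^2\log^2\kappa/\log^3T . \]

Given $A$, choose the nearest $A'\in\mathcal{N}$ and its matrix $X$. Then $\norm{XA-XA'}\leq1/(2K)$. Along the segment from $XA'$ to $XA$, the resolvent on $\partial\Omega$ stays bounded by $2K$, so no eigenvalue crosses $\partial\Omega$. Thus $XA$ is $2K$--admissible. Since $p(AX)=A\,p(XA)A^{-1}$, Lemma~\ref{lem:faber} gives
\[ r_T(AX)\leq\norm{p(AX)}\leq C\kappa^3Ke^{-\sqrt T}\leq e^{-\sqrt T/2}\leq1/2 \]
when $C_0$ is large enough.
\end{proof}

The last display shows that, in the range of part~2, the order of the storage is the same for every residual tolerance between $e^{-\sqrt T/2}$ and $1/2$.

\section{Orthogonal Matrices}\label{sec:orth}

The hard instances in~\cite{NRT,DEM} are orthogonal. They cannot be used to prove Theorem~\ref{theo:main}, because their eigenvalues lie on a circle and a channel through a circle is short.

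\begin{theorem}
For $C\leq T\leq n$ we have $\cB(n,1,T)\leq C\,(n^2T^{-c}+n\log n)$.
\end{theorem}
\begin{proof}
We repeat Section~\ref{sec:upper} with a Haar matrix in place of $G$, with $h=T^{-c_2}$, and with
\[ \Omega=\{z\,:\,1-h\leq|z|\leq1+h,\ |\arg z|\leq\pi-h\}. \]
Now $R=I$, so $VR$ is normal and is $(2/h)$--admissible on the event $\mathcal{A}$. The first bound in~\eqref{eq:pair} shows that the probability of being admissible is at least $\exp(-Cn^2h^2-Cn\log n)$.

For $x\geq0$, the distance from $-x$ to $\Omega$ is at least $c\max\{h,|x-1|\}$. So the Harnack chain from $-4$ to $0$ has $C\log(1/h)$ steps, and $\log|\varphi(0)|\ge h^C\geq T^{-1/2}$ for a small constant $c_2$. The Faber polynomial and the net argument are as before.
\end{proof}

\section{Conclusions and Future Work}

We have shown that a stored preconditioner for GMRES needs $\Theta(n^2\log^2\kappa/\log^3T)$ bits in the worst case, for $\kappa\geq2$ and $(\kappa\log n)^C\leq T\leq n/\log^5n$. For general matrices, polynomial acceleration therefore saves a polylogarithmic factor in the storage of an approximate inverse, and no more. A stored approximate inverse that is much smaller, whether sparse, hierarchical or sketched, has to rely on structure in $A$ other than its condition number.

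Three questions remain open. The first is whether the upper bound can be attained by a format that is fast to construct and to apply, since our code is random and exponentially large. The second is whether the lower bound extends to methods that interleave products by $A$ with several different stored matrices. There the residual is no longer a polynomial in one matrix, and Lemma~\ref{lem:gmres} does not apply. The third is the leading constant.

\section{Appendix}

This appendix contains the proofs of the three lemmas of Section~\ref{sec:tools}.

\subsection{The pivot lemma}

\begin{proof}[Proof of Lemma~\ref{lem:pivots}]
Let $y_i$ be the log-pivots of $BU$, and put $N=16n$. For any fixed orthogonal $U'$, the pivots of $H_jU'$ are independent chi variables with $N+1-i$ degrees of freedom, $i=1,\ldots,n$. Computing the QR factorization of $GBU$ one factor at a time, we obtain
\[ t_i=y_i+\sum_{j=1}^{\ell}\log\chi^{(j)}_{N+1-i}+\ell\log\frac{3}{8\sqrt n}, \]
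where the chi variables are independent of each other and of $y$. The constant plays no role, because $\sum_i(i-\pi(i))=0$.

Let $\gamma(x)\eqdef\log\Gamma(x/2)$, so that $\E{\chi_x^a}=2^{a/2}e^{\gamma(x+a)-\gamma(x)}$. On $(0,N]$ we have $\gamma''\geq1/(2N)$. Hence
\[ \gamma\Big(\frac{x+x'}2\Big)\leq\frac{\gamma(x)+\gamma(x')}2-\frac{(x-x')^2}{16N}. \]
Apply this with $x=N+1-i$ and $x'=N+1-\pi(i)$, and sum over $i$. Each of the $\ell$ Gaussian factors then contributes at most $\exp(-\sum_i(i-\pi(i))^2/(256n))$ to the expectation.

It remains to show that $y$ contributes at most one. We claim that
\[ \Phi(\lambda)\eqdef\E{\exp\Big(\sum_i(\lambda_i+i)y_i\Big)} \]
is a symmetric function of $\lambda\in\R^n$. Given the claim, the choices $\lambda_i=-\pi(i)$ and $\lambda_i=-i$ show that $\E{\exp\sum_i(i-\pi(i))y_i}=1$, and Jensen's inequality finishes the proof.

To prove the claim it suffices to exchange $\lambda_i$ and $\lambda_{i+1}$. Rotate columns $i$ and $i+1$ of $U$ through an independent uniform angle. This preserves the distribution of $U$, the sum $y_i+y_{i+1}$, and all other $y_j$. Conditionally on the original $U$, we now have $e^{(y_i-y_{i+1})/2}=\norm{Pv}$, where $P$ is a $2\times2$ matrix of determinant one and $v$ is uniform on the unit circle. With $a=\lambda_i-\lambda_{i+1}$, we must therefore check that
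\[ \E{\norm{Pv}^{a-1}}=\E{\norm{Pv}^{-a-1}}. \]
The substitution $v'=Pv/\norm{Pv}$ has Jacobian $\norm{Pv}^{-2}$, and turns the left side into $\E{\norm{P^{-1}v'}^{-a-1}}$. This equals the right side, since $P^{-1}$ and $P$ have the same singular values.
\end{proof}

\subsection{The flag formula}

\begin{proof}[Proof of Lemma~\ref{lem:flags}]
Give the orthogonal group a bi-invariant metric, and give the manifold $\mathcal{F}$ of flags of type $d$ the quotient metric. Let $\mathcal{I}\eqdef\{(O,F):OBF=F\}$. This is a bundle over $\mathcal{F}$, whose fiber at $F$ is a coset of the stabilizer of $F$. If $U$ is adapted to $F$ and $BU=U'R$, the fiber consists of the matrices $O=UVU'^\top$ with $V$ block diagonal and orthogonal. For these, $U^\top OBU=VR$.

Let $\mathcal{L}$ be the derivative at $F$ of the action of $OB$ on $\mathcal{F}$. Write a tangent vector to $\mathcal{I}$ as $(\xi O,\dot F)$ with $\xi$ skew-symmetric. Split $\xi=\xi_0+\xi_1$, where $\xi_0$ is tangent to the stabilizer of $F$ and $\xi_1$ is orthogonal to it. We identify $\xi_1$ isometrically with a tangent vector to $\mathcal{F}$. Differentiating $OBF=F$ gives $\xi_1=(I-\mathcal{L})\dot F$.

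The projection $(O,F)\mapsto O$ thus has Jacobian $|\det(I-\mathcal{L})|$ with respect to the product of the fiber and base volumes. The volume of the group is the volume of the stabilizer times that of $\mathcal{F}$. So the area formula gives the identity in the lemma, with $|\det(I-\mathcal{L})|$ in place of $W$.

Finally, the tangent space at $F$ is the space of all matrices modulo the block upper triangular ones, and $\mathcal{L}$ is conjugation by $VR$. When the blocks are ordered by their distance from the diagonal, $\mathcal{L}$ is block triangular, with diagonal parts $Y\mapsto Z_lYZ_j^{-1}$ for $j<l$. Its eigenvalues are therefore the ratios $z'/z$ in~\eqref{eq:W}.
\end{proof}

\subsection{The smoothing lemma}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
We have
\begin{equation}\label{eq:gsinh}
g(s,\theta)=-\log\Big|2\sinh\frac{s+\mathrm{i}\theta}{2}\Big|+\frac{|s|}2 .
\end{equation}
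The first term is superharmonic, so averaging over a circle does not increase it. Each averaging increases the second term by at most $\eta/2$. Thus $g_\eta\leq g+\eta$. Also $g(\zeta)\leq\max\{0,\log(1/|\zeta|)\}+C$, and the average of the right side over any circle of radius $\eta$ is at most $\log(1/\eta)+C$. This proves item~1.

Let $\phi\eqdef g*\mu$, and let $\bar\mu$ be the average of $\mu$ over rotations in $\theta$. By~\eqref{eq:gsinh}, $-\Delta\phi=2\pi(\mu-\bar\mu)$. The function $\phi$ is Lipschitz and has mean zero in $\theta$. It decays exponentially as $|s|\to\infty$, and so does its gradient. Integration by parts gives
\[ \iint|\nabla\phi|^2=2\pi\int\phi\,d\mu=2\pi\cE_\eta,\qquad\iint\nabla f\cdot\nabla\phi=2\pi\int(f-\bar f)\,d\mu . \]
Item~2 follows from Cauchy--Schwarz.

For item~3, the sum defining $\cE_\eta$ has at most $2n$ pairs that are absent from the starred sum. By item~1, each contributes at most $\log(1/\eta)+C$. Adding $\eta$ to every starred term costs at most $n^2\eta\leq n$. This gives the inequality, and the last assertion follows on taking $\eta=1/n$.
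\end{proof}

\end{document}
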